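# AN S-LEMMA FOR ALMOST ALL OVALOIDS IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakubovich's s-Lemma describes the quadratic functions that are nonnegative on an ellipsoid. We extend it to domains of higher degree in three variables. Let $K=\{q\ge 0\}\subset\mathbb R^3$ be a convex body with nonsingular, positively curved boundary, where the polynomial $q$ satisfies two explicit nondegeneracy conditions. In each even degree $d\ge4$ these conditions hold outside a proper algebraic subset. We prove that there is an integer $D$, depending only on $q$, such that a quadratic function $f$ is nonnegative on $K$ if and only if $f-\xi q$ is a sum of squares for some sum of squares $\xi$ of degree at most $D$. Copositivity over $K$ therefore has an exact semidefinite description. The proof works in a pencil of plane sections and selects the multipliers by Helly's theorem.

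**Key words.** s-Lemma, copositivity, robust optimization, sums of squares, semidefinite representation.

## 1. Introduction

A function $f$ is *copositive with* $q$ if it is nonnegative wherever $q$ is. For two quadratics this property has a classical description, whose history and uses are surveyed in [14].

**Theorem 1.1** (s-Lemma, [20]). *Let $f,q$ be quadratic functions on $\mathbb R^n$, with $q$ positive somewhere. Then $f$ is copositive with $q$ if and only if $f-\xi q$ is a sum of squares for some constant $\xi\ge0$.*

Hauser [7] derived this theorem from plane geometry and drew attention to the difficulty of extending it to other convex domains. Exact semidefinite descriptions are known for some domains bounded by quadrics and hyperplanes. They include an ellipsoid cut by a half-space [19], polytopes of dimension at most three [1], and certain planar regions [21]. No such description exists for a simplex in $\mathbb R^4$ [3].

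For a constraint $q$ of higher degree one lets $\xi$ be a sum of squares, as in Lasserre's hierarchy [11]. Helton and Nie [8] obtained uniform degree bounds for *affine* $f$ under curvature assumptions. Scheiderer [16] obtained uniform bounds on compact nonsingular curves, and showed in [17] that semidefinite descriptions can fail to exist from dimension two on. Nie [12] proved that a certificate exists for an individual $f$ whose zeros satisfy second order optimality conditions. In dimension three there are always nonnegative polynomials without a certificate of any degree [15].

In this paper we show that, for almost every positively curved convex body in $\mathbb R^3$, *all* copositive quadratics have certificates, and that one degree suffices for all of them.

**Definition 1.2.** A polynomial $q$ on $\mathbb R^3$ is an *ovaloid polynomial* if $K=\{q\ge0\}$ is compact and convex with nonempty interior, $\nabla q\neq0$ on $S=\{q=0\}$, and $S$ has positive Gauss curvature. It is *nondegenerate* if in addition the following hold.

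- **(N1)** Suppose a quadratic $f\ge0$ on $K$ vanishes at $p\in S$ and $\nabla f(p)\ne0$. Then $p$ is an isolated zero of $f|_S$. Moreover, either the Hessian of $f|_S$ at $p$ is nonzero, or the quartic term of $f|_S$ has four distinct complex linear factors.
- **(N2)** Let $r$ be a nonzero quadratic function on a plane $\Pi$. Then $r$ does not vanish on an arc of $\Pi\cap S$. If $\Pi$ is tangent to $S$ at $p$, then $r$ vanishes at $p$ to order at most four along each of the two conjugate complex branches of $\Pi\cap S$.

**Theorem 1.3.** *For every nondegenerate ovaloid polynomial $q$ there is an integer $D$ such that the following are equivalent for all quadratic functions $f$ on $\mathbb R^3$:*

*i) $f$ is copositive with $q$;*

*ii) $f=\sigma+\xi q$ for sums of squares $\sigma,\xi$ of degree at most $D$.*

**Theorem 1.4.** *For even $d\ge4$, the degenerate ovaloid polynomials of degree at most $d$ lie in a proper algebraic subset of the space of polynomials of degree at most $d$.*

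The ovaloid polynomials have nonempty interior in this space, since they include all small perturbations of $1-|X|^2-|X|^d$.

Condition ii) is a linear matrix inequality in the coefficients of $f$ and two Gram matrices. Thus robust quadratic constraints with uncertainty set $K$ have an exact semidefinite formulation. By duality, so does the convex hull of $\{(X,XX^T):X\in K\}$. Also, one fixed level of Lasserre's hierarchy is exact for every quadratic objective on $K$, convex or not. The proof does not give a value for $D$.

The main difficulty is present for every $K$. The square of the equation of a tangent plane vanishes on $S$ to order four, and nearby copositive quadratics can have several zeros at very different small distances. Section 2 reduces the theorem to local questions. Sections 3 and 4 treat these fourth order zeros. Theorems 1.3 and 1.4 are proved in Sections 5 and 6.

We use the following conventions. A *quadratic* is a polynomial of degree at most two. Its *index* and *rank* are the number of negative eigenvalues and the rank of its homogenization. We write $X$ for a tuple of variables, and $x,y,z$ for affine coordinates on $\mathbb R^3$.

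## 2. Sequences of Certificates and a Local–Global Principle

As in [16], we obtain uniform degree bounds by working over a valuation ring. Fix a free ultrafilter on $\mathbb N$. Statements about sequences are meant for almost all indices $\nu$, and limits are taken along the ultrafilter. Sequences that agree almost everywhere are identified. A bar denotes the limit, and "near $0$" means on a neighbourhood independent of $\nu$.

Let $B$ be the ring of bounded real sequences. Let $\mathcal O_k$ be the ring of sequences of germs $F(X,t_\nu)$ at $0\in\mathbb R^k$, where $F\in\mathbb R\{X,T\}$ is a convergent power series with finitely many parameters $T$, and $t_\nu\to0$. It contains $B[X]$. For $p\in\mathbb R^3$ we write $\mathcal O_p$ for the same ring centred at $p$. We freely use affine changes of coordinates over $B$ whose limit is invertible.

An element with $\bar F(0)>0$ is called a *positive unit*; it is the square of a unit. Any finitely many elements come from one ring $\mathbb R\{X,T\}$. Hence the implicit function theorem and Weierstrass preparation and division hold in $\mathcal O_k$. Remainders are unique, because all roots of a Weierstrass polynomial are small. In particular, dividing a polynomial by a Weierstrass polynomial gives the usual polynomial quotient and remainder.

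The first part of the next lemma is a standard device; see [5].

**Lemma 2.1.** *Every nonzero $F\in\mathcal O_k$ can be written $cF'$, where $0<c\in B$, $F'\in\mathcal O_k$ and $\bar F'\ne0$. Every $F\in\mathcal O_1$ that is nonnegative near $0$ is a sum of squares in $\mathcal O_1$.*

*Proof.* Write $F=\sum F_\alpha(T)X^\alpha$. The ideal of the $F_\alpha$ is generated by those with $\alpha$ in a finite set $I$. By Krull's intersection theorem, $F=\sum_{\alpha\in I}F_\alpha U_\alpha$ with $U_\alpha\in\mathbb R\{X,T\}$. Take $c=\max_{I}|F_\alpha(t)|$. Then $F/c\in\mathcal O_k$ has a coefficient $\pm1$.

For $k=1$, preparation gives $F=cu\pi$, where $u$ is a unit and the roots of the monic polynomial $\pi\in B[x]$ tend to $0$. If $F\ge0$ near $0$, then $u$ is a positive unit and $\pi\ge0$ on $\mathbb R$. So $\pi$ is a sum of two squares, whose coefficients are necessarily bounded. □

**Lemma 2.2.** *Let $F\in\mathcal O_2$ be nonnegative near $0$, and let $0$ be an isolated real zero of $\bar F$. Assume that the Hessian of $\bar F$ at $0$ is nonzero, or else that the quartic term of $\bar F$ has four distinct linear factors. Then $F=\sum w_i^2$ in $\mathcal O_2$, where $0$ is an isolated common complex zero of the $\bar w_i$.*

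*Proof.* If the Hessian is nonzero, preparation in suitable coordinates gives
$$F=u\big((y-y_0(x))^2+\gamma(x)\big).$$
Here $u$ is a positive unit, $\gamma\ge0$ and $\bar\gamma\neq0$. Apply Lemma 2.1 to $\gamma$.

Otherwise $\bar F$ starts with a positive definite quartic form $F_4$. Its partial derivatives are coprime cubics, so they generate all forms of degree at least five. By the finite determinacy and versality theorems [2], $F=Q\circ\Phi$. Here $\Phi$ is a local change of coordinates over $\mathcal O_2$, and $Q\in B[x,y]$ has degree four and limit $F_4$. The polynomial $Q$ is nonnegative near $0$. It is nonnegative elsewhere because $F_4$ is definite. By Hilbert's theorem [9] it is a sum of three squares, again with bounded coefficients. Any common zero of the resulting $\bar w_i$ is a critical point of $\bar F$, and the critical point $0$ is isolated over $\mathbb C$. □

From now on $q$ is an ovaloid polynomial, and
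$$M=\{\sigma+\xi q:\ \sigma,\xi\text{ sums of squares in }B[X]\}.$$
The set $M$ is closed under sums and products. Its elements are sequences of polynomials with certificates of bounded degree.

The next lemma is a variant of the gluing lemmas in [4, 10].

**Lemma 2.3.** *Let $h=\sum A_is_i$ with $A_i\in B[X]$ and $s_i\in M$. Assume that $\bar h\ge0$ on $K$, and that all $\bar A_i$ are positive at every zero of $\bar h$ in $K$. Then $h\in M$.*

*Proof.* Schmüdgen's theorem [18] says that every real polynomial positive on $K$ has the form $\sigma+\xi q$. If $A\in B[X]$ and $\bar A>0$ on $K$, then $A$ is a convex combination, with weights in $B$, of the vertices of a small cube about $\bar A$ in coefficient space. Hence $A\in M$.

Put $s=\sum s_i$. For every polynomial $\chi$ we have
$$h=\sum_i\big((1-\chi s)A_i+\chi h\big)s_i .$$
Choose a continuous $\psi:K\to[0,1]$ that vanishes near the zeros of $\bar h$ and equals $1$ wherever some $\bar A_i\le0$. Since $\bar s>0$ wherever $\bar h>0$, the function $\chi=\psi/\bar s$ is continuous on $K$. It makes the limits of all the displayed coefficients positive on $K$, and so does a sufficiently good polynomial approximation of it. □

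**Definition 2.4.** Let $h\in\mathcal O_p$ with $p\in K$ and $\bar h(p)=0$. We call $h$ *strict at $p$* if
$$h=\sum w_i^2+q\sum v_j^2\quad\text{in }\mathcal O_p,$$
where $p$ is an isolated common complex zero of the $\bar w_i$. We then write $\mathfrak a_p$ for the ideal generated by the $w_i$.

We need two consequences of this definition. First, in coordinates centred at $p$, the ideal $\mathfrak a_p$ contains Weierstrass polynomials $\pi_1(x),\pi_2(y),\pi_3(z)$ with coefficients in $B$. This follows from the Cayley–Hamilton theorem, since $\mathbb R\{X,T\}/(w_i)$ is finite over $\mathbb R\{T\}$.

Second, a symmetric matrix over $\mathcal O_p$ whose limit at $p$ is positive definite has an invertible Cholesky factor. Therefore $h$ remains strict if we add an element of $\mathfrak a_p^3$. It also remains strict if we subtract $c\sum n_j^2$, with $n_j\in\mathfrak a_p$ and $c>0$ a small real number.

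**Proposition 2.5.** *Let $h\in B[X]$. Assume that $\bar h\ge0$ on $K$, that $\bar h$ has finitely many zeros in $K$, and that $h$ is strict at each of them. Then $h\in M$.*

*Proof.* If there are no zeros, Lemma 2.3 applies at once. Otherwise let $\mathfrak n_p=(\pi_1,\pi_2,\pi_3)\subset B[X]$ for each zero $p$. These ideals are pairwise comaximal, because a resultant with nonzero limit is a unit of $B$. Let $n_1,\dots,n_m$ generate their product. For small $c>0$, the polynomial $h-c\sum n_j^2$ is strict at each zero.

Put $N=2m+1$ and $\mathfrak n_p'=(\pi_1^N,\pi_2^N,\pi_3^N)$. Division gives $B[X]/\mathfrak n_p'=\mathcal O_p/\mathfrak n_p'\mathcal O_p$. Apply the Chinese remainder theorem to the functions that are squared in the local representations. This produces $s\in M$ with
$$h-c\sum n_j^2-s\ \in\ \prod_p\mathfrak n_p'\ \subset\ (n_1,\dots,n_m)^N\ \subset\ (n_1^3,\dots,n_m^3).$$
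Thus $h=s+\sum(c+e_jn_j)n_j^2$ with $e_j\in B[X]$, and Lemma 2.3 applies. □

## 3. A Selection Theorem of Helly Type

In Section 4, the admissible multipliers in each plane $x=\text{const}$ will fill the interval between two roots of a cubic. We need to choose a multiplier that is analytic in $x$, uniformly in $\nu$, although the interval may shrink to a point at several nearby values of $x$.

**Theorem 3.1.** *Let $0<\varepsilon\in B$ with $\bar\varepsilon=0$, and let*
$$R(x,\lambda)=\lambda^3-a\lambda^2+\varepsilon b\lambda+\varepsilon^2c,\qquad a,b,c\in\mathcal O_1 .$$
*Assume that $R$ has real roots $\lambda_1\le\lambda_2\le\lambda_3$ for $x$ near $0$. Assume also that $\bar a=\kappa x^2+O(x^3)$ with $\kappa>0$, and that $\Delta=\bar b^2+4\bar a\bar c$ vanishes at $0$ to order at most $8$.*

*Then there is $\theta\in\mathcal O_1$ with $\lambda_2\le\theta\le\lambda_3$ near $0$. It can be chosen together with $\eta\in B$, $\eta\ge\varepsilon$, so that $\theta\in\eta\mathcal O_1$ and $R(x,\theta)/\eta^2$ is an element of $\mathcal O_1$ with nonzero limit.*

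*Proof.* We proceed in five steps.

*Step 1: the roots away from the origin.* On each compact subset of a small punctured complex disc, and for almost all $\nu$, the roots of $R$ are simple and holomorphic. We denote them by $\rho_1,\rho_2,\rho_3$, where
$$\rho_3\to\bar a,\qquad \rho_i/\varepsilon\to\mu_i=\frac{\bar b\pm\sqrt\Delta}{2\bar a}\quad(i=1,2).$$
They are single-valued, since $\Delta\ge0$ on the real axis and so has even order. The $\mu_i$ are meromorphic at $0$, and
$$k:=\operatorname{ord}(\mu_2-\mu_1)\le2 .$$
At a fixed real $x\neq0$ we have $\rho_3=\lambda_3$ and $\{\rho_1,\rho_2\}=\{\lambda_1,\lambda_2\}$.

We say that a sequence of functions *has order $w$* if, after multiplication by positive constants, it converges locally uniformly on a punctured disc to a nonzero meromorphic germ of order $w$. By Lemma 2.1, every nonzero element of $\mathcal O_1$ has an order.

For $i=2,3$, let $\phi_i$ be the part of the Laurent series of $\rho_i$ with nonnegative powers. Cauchy's formula shows that $\phi_3\in\mathcal O_1$ with $\bar\phi_3=\bar a$, and that $\phi_2\in\varepsilon\mathcal O_1$. Consider
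$$R(x,\phi_i)=\prod_j(\phi_i-\rho_j).$$
For $i=3$, the factors with $j\ne3$ have an order, so $\phi_3-\rho_3$ is zero or has an order. The same argument applies to $i=2$ if $\mu_2$ is holomorphic; if $\mu_2$ has a pole, the conclusion is immediate. Only negative powers occur in these differences. Hence
$$\phi_i-\rho_i\ \text{ is zero or has negative order}\qquad(i=2,3).\tag{3.1}$$

*Step 2: the candidates.* If $k\le1$, put $\phi_0=\varepsilon\tau x^3$. Choose $\tau\in\mathbb R$ so that
$$\operatorname{ord}(\tau x^3+\psi-\mu_i)\le3\quad\text{for all }\psi\in\operatorname{span}(1,x,\bar a),\ i=1,2.\tag{3.2}$$
This excludes at most two values of $\tau$.

If $k=2$, label the roots so that $\mu_2>\mu_1$ for small real $x\ne0$, and put $\chi=(\mu_2-\mu_1)/\bar a$. Then $\chi(0)>0$. The substitution $\lambda\mapsto\lambda/(1+\tau\lambda)$, with $\tau\in\mathbb R$, preserves the hypotheses and the existence of a selection. It fixes the $\mu_i$ and replaces $\chi$ by $\chi\cdot(1+\tau\bar a)$. We may therefore assume
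$$\chi''(0)<0.\tag{3.3}$$
In this case put $\phi_0=\phi_2$.

In both cases, let $\phi=\phi_3-\phi_0$, so that $\bar\phi=\bar a$. For each $\nu$ we consider the affine space
$$\mathcal E=\phi_0+\operatorname{span}(1,x,\phi).$$
If some $\theta\in\mathcal E$ lies between $\lambda_2$ and $\lambda_3$ on a fixed interval about $0$, then its three coefficients are bounded, and $\theta\in\mathcal O_1$. Suppose there is no such interval.

*Step 3: alternation.* Each condition $\lambda_2(x)\le\theta(x)\le\lambda_3(x)$ defines a slab in $\mathcal E\cong\mathbb R^3$. Since $\phi''>0$ near $0$, the slabs of any three distinct points have compact, nonempty intersection. By Helly's theorem there are points $x_1<x_2<x_3<x_4$, depending on $\nu$ and tending to $0$, whose four slabs have no common point.

The values of $\theta-\phi_0$ at these points are subject to a single linear relation, and its coefficients alternate in sign. The corresponding hyperplane misses the box $\prod_j[\lambda_2(x_j),\lambda_3(x_j)]$. Move from the nearest vertex of the box to the hyperplane along the normal. This gives $\theta\in\mathcal E$ that is alternately below $\lambda_2$ and above $\lambda_3$ at the four points.

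*Step 4: counting zeros.* After scaling, $R(x,\theta)$ is a nonzero element of $\mathcal O_1$, so it has an order. Let $w_i$ be the order of $\theta-\rho_i$; the arguments below also show that these orders exist.

Fix a sufficiently small $\delta>0$. By Hurwitz's theorem, $R(x,\theta)$ has $w_1+w_2+w_3$ zeros in the disc $|x|\le\delta$. Let $n_i$ be the number of zeros of $\theta-\lambda_i$ in $[-\delta,\delta]$. The roots of a real-rooted polynomial with analytic coefficients are locally Lipschitz, by Rellich's theorem. Thus a common zero of several factors $\theta-\lambda_i$ is a zero of $R(x,\theta)$ of at least the corresponding multiplicity, and
$$n_1+n_2+n_3\le w_1+w_2+w_3.\tag{3.4}$$
By Step 3, $n_2\ge3$ and $n_3\ge3$.

A nonzero sequence in $\operatorname{span}(1,x,\phi)$ has order $0$, $1$ or $2$. It cannot cancel against a sequence of negative order. So (3.1) gives $w_3\le2$. If $w_3=2$, then $\theta-\lambda_3$ has the same sign at $\pm\delta$, which forces $n_3\ge4$. In all cases $n_3\ge w_3+2$, and (3.4) becomes
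$$n_1+n_2\le w_1+w_2-2.\tag{3.5}$$
In particular $w_1+w_2\ge5$.

Suppose $k\le1$. If the coefficients of $(\theta-\phi_0)/\varepsilon$ are unbounded, then $w_1=w_2\le2$. Otherwise (3.2) gives $w_1,w_2\le3$, and $\min(w_1,w_2)\le k\le 1$. Either way $w_1+w_2\le4$, a contradiction.

Suppose $k=2$. Now (3.1) gives $w_2\le2$, so $w_1\ge3$. The leading terms of the two summands in
$$\theta-\rho_1=(\theta-\rho_2)+(\rho_2-\rho_1)$$
must then cancel. Hence $w_2=2$ and $(\theta-\rho_2)/\varepsilon\to-\chi(0)\bar a$. It follows that $n_2\ge4$ and
$$(\theta-\rho_1)/\varepsilon\to(\chi-\chi(0))\,\bar a .$$
If $\chi'(0)\ne0$, then $w_1=3$, contradicting (3.5). If $\chi'(0)=0$, then (3.3) gives $w_1=4$ and $\theta<\lambda_1$ at $\pm\delta$. Since $\theta>\lambda_3$ somewhere, $n_1\ge1$, and (3.5) fails again. So a selection $\theta\in\mathcal O_1$ exists.

*Step 5: moving inside the interval.* We return to the original cubic. Let $\eta$ be the larger of $\varepsilon$ and the constant that Lemma 2.1 assigns to $\theta$, with $\eta=\varepsilon$ if $\theta=0$. Put $\theta'=\theta/\eta$ and $R'(x,\mu)=R(x,\eta\mu)/\eta^2$. With $s=\lim\varepsilon/\eta$, we have
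$$\bar R'=\bar\eta\mu^3-\bar a\mu^2+s\bar b\mu+s^2\bar c .$$
We are done unless $\bar\theta'$ is a root of $\bar R'$. If it is a root, it is simple. Indeed, if $s>0$, then $\bar\eta=0$ and $\Delta\ne0$; if $s=0$, then $\bar\theta'\ne0$.

For small real $\tau>0$, the map $\lambda\mapsto\lambda-\tau\,\partial_\lambda R$ is increasing on $[\lambda_2,\lambda_3]$ and maps this interval into itself. So $\theta-\tau\,\partial_\lambda R(x,\theta)$ is again a selection. It equals $\eta(\theta'-\tau\,\partial_\mu R'(x,\theta'))$. By simplicity of the root, it has the required property for all but finitely many $\tau$. □

## 4. Quadratics Near the Square of a Tangent Plane

**Proposition 4.1.** *Assume (N2). Let $f\in B[X]$ be a quadratic of index at least two that is nonnegative on $K$. If $\bar f$ is the square of an equation of a tangent plane of $S$, then $f\in M$.*

*Proof.* Let $p$ be the point of tangency. Completing the square and choosing coordinates at $p$, we may write
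$$f=z^2+\varepsilon r(x,y),\qquad \varepsilon>0,\quad\bar\varepsilon=0,\quad \bar r\ne0 .$$
Near $p$, the polynomial $q$ is a positive unit times $z-H(x,y)$. Here $H\in\mathcal O_2$, and $\bar H$ starts with a positive definite quadratic form. Write $\mathcal P=\mathcal O_1[y,z]$.

*Step 1: a conic in each plane $x=\text{const}$.* Let $W\in\mathcal O_1[y]$ be the Weierstrass polynomial of $H^2+\varepsilon r$. It has degree four. For $x$ near $0$, it is nonnegative for all real $y$.

The coefficient of $y^3$ in the remainder of $yH$ modulo $W$ is a unit. Hence there is $\beta\in\mathcal O_1$ such that, with $e=1+\beta y$,
$$eH-P=c_0\,(H^2+\varepsilon r),\tag{4.1}$$
where $c_0\in\mathcal O_2$ and $P\in\mathcal O_1[y]$ has degree two. In the limit, (4.1) shows that $\bar P$ is a positive unit times $\bar H$. The conic $G=ez-P\in\mathcal P$ satisfies
$$G=\big(e-c_0(z+H)\big)(z-H)+c_0f.\tag{4.2}$$
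For every $\lambda$,
$$f-\lambda G=\Big(z-\frac{\lambda e}2\Big)^2+\Xi_\lambda,\qquad \Xi_\lambda=\varepsilon r+\lambda P-\frac{\lambda^2}4e^2 .\tag{4.3}$$

*Step 2: the admissible multipliers.* For fixed $x$, regard $r$, $P$ and $\Xi_\lambda$ as binary quadratic forms in $(1,y)$, or equivalently in $(e,y)$. In this step we use the second pair and set $e=1$. The leading coefficient $\alpha$ of $P$ is then a positive unit.

By (4.1), the quartic $P^2+\varepsilon re^2$ is a positive multiple of $W$. Thus, with $e=1$,
$$N:=P^2+\varepsilon r=\alpha^2|y-s_1|^2|y-s_2|^2,\qquad \operatorname{Im}s_1,\operatorname{Im}s_2\ge0,$$
and $\Xi_\lambda=N-(P-\lambda/2)^2$. This is Ferrari's construction, whose resolvent is also used in [13].

The three roots of $\det\Xi_\lambda$ correspond to the three factorizations $N=\alpha^2Q_1Q_2$ into monic complex quadratics, through
$$P-\frac\lambda2=\frac\alpha2(Q_1+Q_2),\qquad \Xi_\lambda=-\frac{\alpha^2}4(Q_1-Q_2)^2 .$$
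Writing $*$ for complex conjugation, the three values of $Q_1(0)+Q_2(0)$ are
$$|s_1|^2+|s_2|^2\ \ge\ 2\operatorname{Re}(s_1s_2^*)\ \ge\ 2\operatorname{Re}(s_1s_2).$$
So the roots $\lambda_1\le\lambda_2\le\lambda_3$ are real and occur in this order. At $\lambda_2$ and $\lambda_3$ we have $Q_2=Q_1^*$, and $\Xi_\lambda$ is a square. Since $\Xi_\lambda$ is concave in $\lambda$, it is positive semidefinite for all $\lambda\in[\lambda_2,\lambda_3]$.

The cubic $R=-4\alpha^{-1}\det\Xi_\lambda$ has the form required in Theorem 3.1, with
$$\bar a\mu^2-\bar b\mu-\bar c=4\bar\alpha^{-1}\det(\bar r+\mu\bar P).$$
In particular $\bar a=4\bar\alpha^{-1}\det\bar P$ starts with a positive multiple of $x^2$. Up to a unit, $\Delta$ is the resultant of $\bar P$ and $\bar r$, that is, the product of the values of $\bar r$ on the two branches of $\bar H=0$. By (N2), its order is at most eight.

Let $\theta$ and $\eta$ be given by Theorem 3.1, and note that $\bar\theta(0)=0$. Put $\sigma=(z-\theta e/2)^2+\Xi_\theta$. Then (4.2) and (4.3) give
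$$f=\sigma+\theta G,\qquad G=uq+c\sigma,\tag{4.4}$$
where $u,c\in\mathcal O_p$ and $u$ is a positive unit.

*Step 3: the multiplier is positive.* Fix $x$ near $0$. Since $r$ has index at least two, there is $y$ with $r(x,y)<0$. Suppose $\theta(x)\le0$. Then $\Xi_\theta\ge0$ forces $\theta(x)<0$ and $P(x,y)<0$. The last inequality implies that $y$ is small, so (4.4) is valid at $(x,y,0)$.

At this point $f<0$, and therefore $q<0$. But then
$$f=(1+\theta c)\sigma+\theta uq>0,$$
a contradiction. So $\theta>0$ near $0$. By Lemma 2.1, $\theta=\eta\sum v_j^2$ with $v_j\in\mathcal O_1$.

*Step 4: truncation in $y$ and $z$.* The functions $f$ and $W$ lie in the ideal $(q,\sigma)$ of $\mathcal O_p$, and their limits vanish at $p$. Hence
$$G-W^2-f^2=u'q+c'\sigma$$
with $u'$ a positive unit. Divide $u'$ and $c'$ by $f^3$ with respect to $z$, and then by $W^3$ with respect to $y$. Call the remainders $u_1,c_1\in\mathcal P$; the first is again a positive unit.

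The resulting error lies in $\mathcal P\cap(f^3,W^3)\mathcal O_p$. By uniqueness of remainders, this ideal is $(f^3,W^3)\mathcal P$. Therefore
$$f=(1+\theta c_1)\,\sigma+\theta\,\big(u_1q+A_1W^2+A_2f^2\big),\tag{4.5}$$
where $A_1,A_2\in\mathcal P$ have limit $1$ at $p$.

*Step 5: truncation in $x$.* The matrix $\Xi'=\Xi_\theta/\eta$, taken in the basis $(1,y)$, has entries in $\mathcal O_1$. It is positive semidefinite, and its determinant has nonzero limit. Let $\pi\in B[x]$ be $x$ times the Weierstrass polynomial of this determinant. On a small interval $[-\delta,\delta]$ we have $\Xi'\succeq2\pi^2I$.

Let a tilde denote the coefficientwise remainder modulo $\pi^3$. It maps $\mathcal P$ to $B[X]$ and preserves limit values at $p$. After decreasing $\delta$, we have $\tilde\Xi'\succeq\pi^2I$ on $[-\delta,\delta]$. The matrix Markov–Lukács theorem [6] gives
$$\tilde\Xi'=\pi^2+\sigma_0+(\delta^2-x^2)\sigma_1$$
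as a polynomial in $(x,y)$, where $\sigma_0,\sigma_1$ are sums of squares of bounded degree. Their coefficients are bounded because the left side is bounded.

The right side of (4.5) is $z^2$ plus $\eta$ times a polynomial expression, over $B[X]$, in $v_j$, $e$, $\Xi'$, $c_1$, $u_1$, $A_1$, $A_2$ and $W$. Replace each of these by its remainder. The change lies in $\eta\pi^3\mathcal P$ and is a polynomial, so it equals $\eta\pi^3E$ with $E\in B[X]$.

Put $\theta_1=\eta\sum\tilde v_j^2$ and $A=1+\theta_1\tilde c_1$. We obtain
$$
\begin{aligned}
f={}&A\Big[(z-\theta_1\tilde e/2)^2+\eta\sigma_0\Big]+A(\delta^2-x^2)\,\eta\sigma_1\\
&+\theta_1\big(\tilde u_1q+\tilde A_1\tilde W^2+\tilde A_2f^2\big)+(A+\pi E)\,\eta\pi^2 .
\end{aligned}
$$
This is a combination of elements of $M$ whose polynomial coefficients have positive limits at $p$. Since $p$ is the only zero of $\bar f$ in $K$, Lemma 2.3 gives $f\in M$. □

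## 5. The s-Lemma for Ovaloids

*Proof of Theorem 1.3.* Clearly ii) implies i). If no $D$ works for the converse, there are copositive quadratics $f_\nu$ of norm one such that $f_\nu$ has no certificate of degree $\nu$. It therefore suffices to prove the following: every quadratic $f\in B[X]$ with $\bar f\ne0$ and $f\ge0$ on $K$ lies in $M$.

At a point $p\in S$, we use coordinates in which $q$ is a positive unit times $z-H(x,y)$. We write $f|_S=f(x,y,H)$.

*Case 1: $\nabla\bar f\ne0$ at every zero of $\bar f$ in $K$.* The zeros lie on $S$, and by (N1) there are finitely many. At each of them $\nabla\bar f$ points inward. Hence, with a positive unit $u$,
$$f=f|_S+u\,(z-H)=f|_S+(z-H)^2+(u-z+H)(z-H).$$
By (N1) and Lemma 2.2, $f$ is strict. Proposition 2.5 gives $f\in M$. In particular, all affine functions in $B[X]$ that are nonnegative on $K$ lie in $M$.

*Case 2: $f$ has index at most one.* If the index is zero, $f$ is a sum of squares. If it is one, the homogenization of $f$ is negative exactly on two opposite open convex cones. Separate the cone over $K$ from each of them. This gives affine functions $\ell_1,\ell_2\ge0$ on $K$, of norm one, with $\ell_1\ell_2<0$ wherever $f<0$.

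By Theorem 1.1, $f=\sigma+c\,\ell_1\ell_2$ with $\sigma$ a sum of squares and $c\ge0$. Both terms are bounded, since both are nonnegative on $K$. Case 1 now gives $f\in M$.

From here on, $f$ has index at least two, and $\bar f$ has a zero in $K$ at which its gradient vanishes. Then $\bar f$ is a quadratic form centred at that point and nonnegative on a half-space, so it is positive semidefinite. Its rank is at most two, because the homogenization of $f$ has at most two positive eigenvalues.

*Case 3: $\bar f$ has rank two.* Completing squares, we find coordinates with
$$f=y^2+z^2+n(x).$$
The quadratic $n$ has index two, so it is everywhere negative. Thus the line $y=z=0$ misses $K$. After a rotation of $(y,z)$, we have $z\ge0$ on $K$.

The limit of the plane $z=0$ is then tangent to $S$ at the only zero $p$ of $\bar f$ in $K$. Near $p$ we have $H\ge0$ and
$$f=f|_S+(z-H)^2+2H\,(z-H).$$
Lemma 2.2 applies to $H$, and also to $f|_S$, whose limit is $y^2+\bar H^2$. So $f$ is strict at $p$, and $f\in M$.

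*Case 4: $\bar f$ has rank one.* If its zero plane is tangent to $S$, use Proposition 4.1. Otherwise the plane meets the interior of $K$. Write
$$f=y^2+\varepsilon r(x,z),\qquad\varepsilon>0,\quad\bar\varepsilon=0,\quad\bar r\ne0,$$
and let $K_0=K\cap\{\bar f=0\}$. Then $\bar r\ge0$ on $K_0$.

We claim that this can be arranged so that $\bar r$ has finitely many zeros in $K_0$, all on $S$, and so that at each of them
$$r=r|_S+(z-H)^2+q\cdot(\text{a sum of squares}).\tag{5.1}$$

If $\nabla\bar r\ne0$ at all its zeros in $K_0$, they lie on the analytic curve $K_0\cap S$. They are finite in number by (N2). At each of them choose the $z$-direction within the plane and pointing inward. Then (5.1) follows as in Case 1.

Otherwise $\bar r$ is positive semidefinite. It has rank one, since $r$ has index at least two. Thus we may write $r=z^2+n(x)$ with $n<0$, and the line $y=z=0$ misses $K$. After changing the sign of $z$ if necessary, $z'=z+\mu y$ is nonnegative on $K$ for some $\mu$. This $\mu$ is bounded, because the limit of $y$ changes sign on $K$.

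Completing the square again gives
$$y^2+\varepsilon z^2=y'^2+\frac{\varepsilon}{1+\varepsilon\mu^2}\,z'^2,$$
where $y'$ has the same limit as $y$. So we may assume that $z\ge0$ on $K$. Then $\bar r$ has one zero in $K_0$, and (5.1) follows as in Case 3. This proves the claim.

For a function $a$, put $h(a)=r-2ya-\varepsilon a^2$. For real $m$ we then have
$$f=(y+\varepsilon a)^2+\varepsilon h(a),\qquad h\big(a-m(y+\varepsilon a)\big)=h(a)+(2m-m^2\varepsilon)(y+\varepsilon a)^2.\tag{5.2}$$

Let $p$ be a zero of $\bar r$ in $K_0$. Apply the Morse lemma with parameters to the variable $y$, treating $\varepsilon$ as an independent parameter. This gives
$$y^2+\varepsilon\,r|_S=(y+\varepsilon a)^2+\varepsilon\gamma(x),\qquad a\in\mathcal O_2,\quad\gamma\in\mathcal O_1.$$
Here $\gamma\ge0$ and $\bar\gamma(x)=\bar r(x,\bar H(x,0))\ne0$. We have $h(a)=\gamma+r-r|_S$. Put $a_p=a-(y+\varepsilon a)$. By Lemma 2.1, (5.1) and (5.2), $h(a_p)$ is strict at $p$.

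By division and the Chinese remainder theorem, as in Proposition 2.5, there is $a\in B[X]$ with $a\equiv a_p\pmod{\mathfrak a_p^3}$ for every such $p$. Then $h(a)$ is strict at these points. In particular its limit is positive on a punctured neighbourhood in $K$ of each of them. On the rest of $K_0$, its limit equals $\bar r>0$.

Now apply (5.2) with a large $m$. By compactness, the limit of the new $h(a)$ is positive on $K$ except at the points $p$, where $h(a)$ is still strict. Proposition 2.5 gives $h(a)\in M$, and so $f\in M$ by (5.2). □

## 6. Almost All Ovaloids Are Nondegenerate

*Proof of Theorem 1.4.* The degenerate ovaloid polynomials form a semialgebraic set. It is enough to show that each kind of degeneracy has positive codimension.

*Conics on $S$.* The surface contains no line segment. So if the first part of (N2) fails, $q$ vanishes on an irreducible conic. This imposes $2d+1\ge9$ conditions, while conics in space depend on $8$ parameters.

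*Non-isolated zeros in (N1).* In this case the quadric $Z=\{f=0\}$ is tangent to $S$ along an arc. It is irreducible, since a tangent plane meets $S$ only once. The Zariski closure $\Gamma$ of the arc has degree $k\ge2$. Either $q$ vanishes on $Z$, which imposes $(d+1)^2$ conditions, or its divisor on the projective closure of $Z$ is $2\Gamma+E$, with $k\le d$.

On an irreducible quadric surface, effective divisors of degree $k$ form a family of dimension at most $(k+2)^2/4-1$. The number of conditions on $q$ is therefore at least
$$(d+1)^2-(d+1-k)^2-\frac{(k+2)^2}4+1=k\Big(2d+1-\frac{5k}4\Big)\ge13 .$$
Quadrics depend on only $9$ parameters.

*The conditions at a point.* Since $p$ moves on a surface, it suffices to show that each remaining degeneracy imposes at least three conditions at a given $p\in S$. Write $H=h_2+h_3+\cdots$ in homogeneous parts, with the tangent plane as $z=0$.

The coefficients of the monomials $x^iy^j$ of degrees three and four in $q$ allow $h_3$ and $h_4$ to vary freely. The coefficients of $zx^iy^j$ with $i+j=3$ change $h_5$ by $h_2$ times an arbitrary cubic, and leave the lower terms fixed.

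Suppose the second part of (N2) fails. The branches have non-real tangents, so $r$ must be a multiple of $h_2$. On the branches, $h_2=-h_3-h_4-\cdots$. Vanishing to order greater than four therefore requires that $h_2$ divide both $h_3$ and $h_4$. This is four conditions.

Suppose the second part of (N1) fails. After scaling,
$$f=z-h_2-z\ell+\beta z^2,$$
where $\ell$ is a linear form in $(x,y)$. Nonnegativity forces $h_3=h_2\ell$, which is two conditions. The next two terms of $f|_S$ are
$$F_4=h_4-h_3\ell+\beta h_2^2,\qquad F_5=h_5-h_4\ell+2\beta h_2h_3 .$$
The form $F_4$ is nonnegative and has a repeated factor. Squares have codimension two among binary quartics, and $\beta$ is one free parameter. So if $F_4$ is a square, we get a third condition.

Otherwise $F_4$ has exactly one real zero direction $v$. Then $\beta$ is the least value making $F_4$ nonnegative, so $\beta$ and $v$ are determined by $h_2,h_3,h_4$. Nonnegativity of $f|_S$ requires $F_5(v)=0$. Since $h_2(v)\neq0$, this is a third condition. □

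We close by noting what is not proved here. We do not know whether nondegeneracy can be omitted from Theorem 1.3.

In four variables, smoothness and positive curvature alone are not enough. Let $m(x_1,x_2,x_3)$ be a nonnegative form that is not a sum of squares, and put $q=1-|X|^2-\tau m$ on $\mathbb R^4$, with $\tau>0$ small. Then $\{q\ge0\}$ is a positively curved convex body, and $f=1-|X|^2$ is copositive with $q$. On the boundary near $(0,0,0,1)$, the functions $x_1,x_2,x_3$ are coordinates and $f=\tau m$. Comparing lowest order terms shows that $f$ has no certificate of any degree. This example is not generic, and we make no claim about generic bodies in $\mathbb R^4$.
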